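# Inference Without a Strong Root: Conditional Gaussian Models on Triangulated Marked Graphs

Claude

*Autonomous unpublished manuscript*

Local computation in conditional Gaussian (CG) models uses a junction tree with a strong root, and such a tree can have exponentially large tables even when the graph of the model is a tree. This article determines when that cost can be avoided. The continuous variables are scalar, the potentials are positive with rational canonical characteristics, and every conditional concentration matrix is positive definite. No bound is placed on condition numbers. When the undirected graph of the model is a forest, probabilities, means, variances, and the log normalizing constant can be computed to $b$ bits in time polynomial in $b$ and the input length. Quasi-polynomial time suffices on triangulated marked graphs that exclude two fixed minors: a complete discrete graph, and a chain of triangles each having one discrete corner. If a minor-closed class contains all graphs of either kind, even rough approximation is NP-hard on its triangulated members. Triangulation cannot be omitted from this classification, because inference is also NP-hard at treewidth 6 with no two continuous variables adjacent.

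KEY WORDS: CG distribution; Computational complexity; Graph minor; Junction tree; Mixture reduction; Strong triangulation.

The propagation scheme of Lauritzen (1992) requires all discrete neighbors of a connected set of continuous variables to be placed in one clique. The requirement is retained in the refinements of Lauritzen and Jensen (2001) and Cowell (2005). Lerner and Parr (2001) proved that approximate inference is NP-hard for CG networks on directed polytrees, and strong triangulation has been described as unavoidable (Lerner, Segal, and Koller 2001). We ask for which graphs the expense belongs to the problem, and for which it belongs only to the method.

The issue arises as soon as time is added to Lauritzen's incinerator example:

> The log efficiency of a filter follows a Gaussian autoregression. It is read once a day by an instrument that fails independently from day to day, and a failure changes the mean and variance of the reading. After $T$ days we want the posterior mean and variance of each efficiency and the probability of each failure.

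Given the readings, the graph is a continuous path with a discrete leaf at every vertex. A strong root needs a table with $2^T$ entries. We show that polynomial time is enough, whatever the readings and however small the variances. If the readings also depend on a fixed number of unknown Gaussian calibration constants, quasi-polynomial time is enough. If the discrete events instead shift the efficiency itself, we obtain the NP-hard model of Lerner and Parr.

The closest positive results known to us concern minimization. Bhathena, Fattahi, Gómez, and Küçükyavuz (2024) solved convex quadratic problems with indicator variables on trees, and later (2026) studied other structured graphs. Del Pia and Khajavirad (2026) found box-constrained quadratic programs to be easy on forests and hard at treewidth 2. Del Pia (2026) treated small blocks joined by a few linking variables. These results locate one best configuration. A probability depends on all configurations that are nearly best, and there may be exponentially many of them, with different means and variances. Controlling them is our main task. Gaussian sum filters (Sorenson and Alspach 1971; Kitagawa 1994) merge or discard mixture components for this purpose, but we know of no earlier polynomial bound on the number needed for guaranteed accuracy in the example.

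Sections 1 and 2 describe the task and the graphs. Section 3 introduces a measure of the complexity of a message, which is bounded in Sections 4 and 5. Section 6 gives the propagation scheme and the main theorem, and Section 7 gives the converse. We end with some limitations.

## 1. CG MODELS AND THE COMPUTATIONAL TASK

Let $\mathcal G$ be an undirected graph with $n$ vertices, partitioned into discrete vertices $\Delta$ and continuous vertices $\Gamma$. A discrete vertex carries a variable with finitely many states, and a continuous vertex carries one real variable. A joint state of some discrete variables is a *cell*. A *quadratic* is a polynomial of degree at most 2.

A *model* on $\mathcal G$ has density
$$f(i,y)=Z^{-1}\exp\{-E(i,y)\},$$
where the *energy* $E$ is a sum of *terms*. Each term belongs to a complete set and is the negative logarithm of a positive CG potential. It is thus a table giving, for each cell of the set, a quadratic in the continuous variables of the set. For a directed network, $\mathcal G$ contains the moral graph. Evidence is taken to have been entered, by removing excluded states and observed vertices.

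Every vertex belongs to some term. The tables have rational coefficients, written in binary, and the input has length $L\ge3$. We assume that the Hessian $K(i)$ of $E$ in $y$ is positive definite for every cell $i$. There are at most $2^L$ cells, and all minors, inverses, and Schur complements of the $K(i)$ have entries of length $L^{O(1)}$.

*Inference to $b$ bits* means computing $\log Z$, the marginal probabilities of the discrete variables, and the means and variances of the continuous variables, each with error at most $2^{-b}$.

It is enough to compute $\log Z$ to $O(b)+L^{O(1)}$ bits for polynomially many models on the same graph. Indeed, a probability is a ratio of two normalizing constants. For the moments of $y_v$, add $-ty_v$ to the energy and differentiate $\log Z(t)$ at 0. For $|t|\le1$ the first three derivatives are cumulants of a normal mixture whose components have means and variances of modulus at most $\exp(L^{O(1)})$. Difference quotients with a step of $2^{-b}\exp(-L^{O(1)})$ therefore suffice.

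A bound of the form $\exp\{(\log N)^{O(1)}\}$ is called *quasi-polynomial* in $N$. A fixed number of compositions of such bounds is again quasi-polynomial.

## 2. MARKED GRAPHS AND THEIR MINORS

### 2.1 Two Obstructions

A *minor* of a marked graph is obtained by deleting vertices and edges and by contracting edges. The vertex produced by a contraction is continuous if and only if both ends of the edge were continuous.

*Definition 1.* The graph $\mathcal K_m$ is the complete graph on $m$ discrete vertices. The *switching chain* $\mathcal T_m$ consists of a continuous path $\gamma_0,\ldots,\gamma_m$ and discrete vertices $\delta_1,\ldots,\delta_m$, where $\delta_r$ is joined to $\gamma_{r-1}$ and $\gamma_r$.

Both graphs are triangulated. If $k$ vertices are added to a forest and joined to everything, the result is triangulated and has neither $\mathcal K_{k+3}$ nor $\mathcal T_{2k+1}$ as a minor, since $k$ vertices meet all its cycles. This covers our example with $k$ calibration constants.

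A triangulated graph remains triangulated under vertex deletion and contraction. Its minimal separators are complete (Dirac 1961), and it has a junction tree and a perfect elimination ordering.

### 2.2 Links

Write $\partial X$ for the set of neighbors of $X$ outside $X$. Call a graph *coherent* if any two vertices are joined by a path whose interior vertices are continuous. In a coherent graph, the continuous vertices induce a connected subgraph, and every separating set contains one of them.

If $\partial X$ is complete, a chordless path with both ends outside $X$ cannot enter $X$. Deleting such a set $X$ therefore preserves coherence. It also preserves the property of being connected without a cut vertex.

A *link* from $u$ to $v$ through $x$ consists of three disjoint, connected, pairwise adjacent sets $Y\ni u$, $Y'\ni v$, and $D\ni x$, with $Y\cup Y'\subseteq\Gamma$. Suppose that $m$ links are joined end to end by continuous paths, possibly of length 0, and are otherwise disjoint. If each set $D$ contains a discrete vertex, then $\mathcal T_m$ is a minor.

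*Lemma 1.* Let $H$ be coherent and without a cut vertex. Let $u,v,x$ be distinct vertices, with $u$ and $v$ continuous. If $x$ is discrete, or if $H$ has no discrete vertex, then there is a link from $u$ to $v$ through $x$.

*Proof.* In either case some continuous path from $u$ to $v$ avoids $x$. Delete this path, and let $D$ be the component containing $x$. Since there is no cut vertex, $D$ has two neighbors on the path. Split the path between them to obtain $Y$ and $Y'$. ∎

### 2.3 Removing Large Cliques

To *eliminate* a set $A$ is to delete it and make the boundary of each of its components complete.

*Lemma 2.* Let $\mathcal G$ be triangulated with no $\mathcal K_m$ minor. In polynomial time one can find $A\subseteq\Gamma$ whose elimination leaves a triangulated minor of $\mathcal G$ with all cliques of fewer than $m$ vertices.

*Proof.* Let $Q$ be a clique with at least $m$ vertices. There cannot be $m$ disjoint paths from $Q$ to $\Delta$, since contracting them would give $\mathcal K_m$. By Menger's theorem, a set $S$ with $|S|<m$ meets all paths from $Q$ to $\Delta$, and its vertices lie one on each of $|S|$ disjoint such paths.

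Let $A$ be the component of $\mathcal G-S$ containing $Q\setminus S$. Then $\emptyset\ne A\subseteq\Gamma$ and $\partial A=S$. Contract the initial part of each path onto its vertex in $S$, and delete the rest of $A$. This eliminates $A$, so the result is a triangulated minor. Repeat while a large clique remains. Successive eliminations amount to eliminating the union of the sets. ∎

## 3. BASIC OPERATIONS ON FAMILIES OF QUADRATICS

### 3.1 Spread

A *family* on $\mathbb R^d$ is a finite indexed collection $(q_i)$ of real quadratics. Its *envelope* is $\mu=\min_iq_i$, and the *excess* of $i$ is $\eta_i=q_i-\mu$. The dimension $d$ is regarded as fixed, and constants in $O(\cdot)$ may depend on it.

The families of interest arise as follows. Let $X$ be a set of vertices in a model, and fix a cell of $\partial X$. For each cell $i$ of $X$, add the terms involving $X$ and minimize over the continuous variables of $X$. This gives a quadratic $q_i$ in the continuous variables of $\partial X$. We call $(q_i)$ the *family of $X$*. Bounds on this family are always meant to hold for every cell of $\partial X$.

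*Definition 2.* A family has *spread* at most $N$ if, for every $B>0$, there are at most $N$ rectangles $R\times S$, with $R$ a set of indices and $S\subseteq\mathbb R^d$, such that

1. every pair $(i,z)$ with $\eta_i(z)\le B$ lies in one of the rectangles, and
2. $\eta_i(z)\le NB$ throughout each rectangle.

Covering by rectangles is borrowed from communication complexity (Kushilevitz and Nisan 1997). A family of constants has spread 1. Spread is not increased by introducing unused variables or by adding the same quadratic to all members.

A partition of $\mathbb R^d$ is $(B,B')$-*stable* for a family if
$$\eta_i(z)\le B\quad\Longrightarrow\quad\eta_i(z')\le B'$$
whenever $z$ and $z'$ lie in the same part. If for every $B$ there is a $(B,NB)$-stable partition with at most $N$ parts, then the spread is at most $N$. To see this, pair each part with the indices whose excess is at most $B$ somewhere on it.

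We use the following consequence of cylindrical algebraic decomposition (Collins 1975; Basu, Pollack, and Roy 2006, chap. 11).

**Sign partition.** Fix $k,d\ge0$. Given $s$ quadratics in $(t,z)\in\mathbb R^k\times\mathbb R^d$, one can divide $\mathbb R^d$ into $(s+2)^{O(1)}$ parts so that the set of sign vectors attained as $t$ varies is the same for all $z$ in a part.

### 3.2 Representatives

*Lemma 3.* Let a family have spread at most $N$, and let $B>0$. There is a set of $O(N)$ indices, called *representatives*, with the following properties.

(a) At every $z$, some representative has excess at most $NB$.

(b) Suppose that the *test polynomials* $q_a-q_{a'}-NB$, where $a$ and $a'$ are representatives, have the same signs at $z$ and $z'$. Then $\eta_i(z)\le B$ implies $\eta_i(z')\le O(N)B$.

Consequently, any $M$ families of spread at most $N$, with $N\ge2$, have a common $(B,O(N)B)$-stable partition with $(MN)^{O(1)}$ parts.

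*Proof.* For each nonempty rectangle $R\times S$, choose $R^\circ\subseteq R$ whose quadratics form a simplex of maximal volume in the affine hull of $\{q_i:i\in R\}$. This is the barycentric spanner device of Awerbuch and Kleinberg (2008). The set $R^\circ$ has $O(1)$ elements. By Cramer's rule, each $q_i$ with $i\in R$ is an affine combination of the $q_a$, $a\in R^\circ$, with coefficients in $[-1,1]$. The same combination expresses $\eta_i$, so everywhere
$$\eta_i\le\sum_{a\in R^\circ}\eta_a .\tag{1}$$

Take the union of the sets $R^\circ$. Part (a) holds because an optimal index at $z$ lies, together with $z$, in some rectangle.

For (b), let $(i,z)\in R\times S$ and $a\in R^\circ$. Then $q_a-q_{a'}\le NB$ at $z$ for every representative $a'$, and hence also at $z'$. By (a), $\eta_a(z')\le2NB$, and (1) applies. The last assertion follows by applying the sign partition, with $k=0$, to all the test polynomials. ∎

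### 3.3 Sums, Unions, and Minimization

The *sum* of several families consists of all sums of one member from each.

*Lemma 4.* Consider $M$ families of spread at most $N$, where $N\ge2$.

(a) Their sum has spread $(MN)^{O(1)}$.

(b) Their union has spread at most $M(N+1)$.

(c) If the members $q_i(t,z)$ of one such family are strictly convex in $t$, then $(\min_tq_i)$ has spread at most $N+1$. This holds in any dimension.

*Proof.* Excesses add in a sum, so (a) follows from the common stable partition of Lemma 3.

In (b), the excess of a member of family $j$ is its old excess plus $\mu_j-\mu$. Intersect the second side of each rectangle for family $j$ with $\{\mu_j-\mu\le B\}$.

In (c), put $\theta(t,z)=\mu(t,z)-\min_{t'}\mu(t',z)$. The new excess is $\min_t\{\eta_i(t,z)+\theta(t,z)\}$, and both summands are nonnegative. Replace each $S$ by the set of $z$ for which some $t$ has $(t,z)\in S$ and $\theta(t,z)\le B$. ∎

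## 4. OPERATING ON A CONTINUOUS FOREST

Repeated use of Lemma 4(a) along a long path would give a useless bound. Forests therefore need an argument of their own.

Take a forest with $n$ vertices. Each vertex $v$ has a real variable $y_v$ and a family $(q_{v,j})$ in $(y_v,z)$, where $z\in\mathbb R^d$. Each edge has a coefficient $\kappa_{uv}$. For a tuple $i=(i_v)$ put
$$E_i(y,z)=\sum_vq_{v,i_v}(y_v,z)+\sum_{uv}\kappa_{uv}y_uy_v,$$
and assume that this is strictly convex in $y$. The *composite family* is $(\min_yE_i)$. We speak of the *rooted case* when $d=1$ and $z$ enters only through edge terms, as the variable of one further vertex whose addition creates no cycle.

Changing signs of variables, we may assume that all $\kappa_{uv}\le0$. Any function $\Phi(y)=\sum F_v(y_v)+\sum\kappa_{uv}y_uy_v$ is then submodular:
$$\Phi(y\vee y')+\Phi(y\wedge y')\le\Phi(y)+\Phi(y'),\tag{2}$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. In particular, its minimizers form a lattice (Topkis 1978).

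### 4.1 Optimal Tuples

For a vertex set $W$, each tuple on $W$ gives a quadratic in $(y_{\partial W},z)$, obtained by minimizing the terms involving $W$ over $y_W$. A list of tuples is *sufficient at $z$* if, for every $y_{\partial W}$, it contains a tuple attaining the smallest of these quadratics.

*Lemma 5.* Suppose that each vertex family has at most $N$ members, where $N>n$.

(a) If $|\partial W|=k$, then at each $z$ there is a sufficient list of at most $(N^3+1)^{4k}$ tuples.

(b) The envelope of the composite family is the minimum of $N^{O(\log N)}$ of its members.

*Proof.* (a) Fix $z$, put $U=\partial W$, and keep only the edges meeting $W$. Let $F_v$ be the envelope at $v$. For each value of $y_U$, the minimizers over $y_W$ form a nonempty compact lattice. We always choose the least one.

Let $y$ and $y'$ be the chosen solutions for two boundary values. We claim that every component $A$ of $\{v:y_v>y'_v\}$ meets $U$. If not, exchange $y$ and $y'$ on $A$. The sum of the two energies changes only on edges from $u\in A$ to $v\notin A$, each of which contributes
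$$\kappa_{uv}(y_u-y'_u)(y'_v-y_v)\le0.$$
Both new vectors are therefore minimizers, which contradicts the choice of $y$.

Each $F_v$ has at most $N^2$ breakpoints. An optimal tuple is determined by the indicators of $y_v>\theta$, where $\theta$ runs through the breakpoints at $v$. There are at most $N^3$ such indicators. By the lemma of Sauer (1972), if no $4k+1$ of them take all possible joint values, they take at most $(N^3+1)^{4k}$ joint values.

Suppose that $4k+1$ of them do take all joint values. By the claim, their vertices are connected to $U$. Let $S$ be the union of $U$ and all paths between vertices of $U$. It is a union of at most $2k$ paths, possibly trivial, whose interior vertices lie outside $U$ and have degree 2 in $S$. For each of the indicators, all paths from its vertex to $U$ enter $S$ at the same vertex, which we call its gate.

Three indicators, at vertices $v_1,v_2,v_3$, have gates $\pi_1,\pi_2,\pi_3$ in this order on one of the $2k$ paths, with ties allowed. Choose solutions $y$ and $y'$ giving them the values $(0,1,0)$ and $(1,0,1)$. The claim shows that $y'>y$ at $\pi_1$ and $\pi_3$, and that $y>y'$ along some path from $v_2$ to $U$. That path passes through $\pi_1$ or $\pi_3$, a contradiction.

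(b) We use balanced division, as Gusfield (1980) did for parametric shortest paths. A forest has a rooted binary tree decomposition of depth $O(\log N)$ with bags of at most six vertices (Bodlaender and Hagerup 1998). At each node, let $W$ consist of the vertices occurring only at or below that node. Then $|\partial W|\le6$, and $W$ is the disjoint union of the sets at its children and at most six further vertices.

Put $N_1=(N^3+1)^{24}$. Working upward, we maintain a partition of $\mathbb R^d$. For each part and each set $W$ already treated, we keep a list of at most $N_1$ tuples that is sufficient throughout the part.

For a set $W$ at the next height, combine the lists of its children with all choices at the further vertices. This gives at most $N_1^2N^6$ candidates. They are sufficient, since an optimal solution can be reoptimized on each child in turn. Apply the sign partition to all differences of candidate quadratics, for all sets $W$ at this height, with $t=y_{\partial W}$. Each part splits into $N^{O(1)}$ new parts.

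Choose a point $z$ in a new part. At this $z$, the candidates and the list from (a) have the same envelope in $y_{\partial W}$. On a dense set, that envelope is attained by polynomials common to both lists. By continuity, at most $N_1$ of the candidates are sufficient at $z$. Whether a sublist is sufficient depends only on the sign vectors attained by the differences, so the same sublist serves on the whole new part.

There are $N^{O(\log N)}$ parts at the end. Take the union of their lists at the root. ∎

### 4.2 Nearly Optimal Tuples

*Proposition 1.* If the vertex families have spread at most $N$, where $N>n$, then the composite family has spread $N^{O(\log N)}$. In the rooted case it has spread $N^{O(1)}$.

*Proof.* Lemma 4(c) covers $n=1$, so let $n\ge2$. Fix $B$ and choose representatives at each vertex by Lemma 3. Let $\Phi(y,z)$ be the minimum of $E_i(y,z)$ over tuples of representatives. It exceeds the minimum over all tuples by at most $nNB$.

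Put $\Psi(z)=\min_y\Phi(y,z)$. For $u\ne v$, let $\Psi_{uv}(s,t,z)$ be the same minimum subject to $y_u=s$ and $y_v=t$. Regarding $(s,t,z)$ as the parameter, Lemma 5(b) expresses $\Psi_{uv}$ as a minimum of $N^{O(\log N)}$ quadratics. In the rooted case, regard $z$ as a vertex and use Lemma 5(a) with $k\le3$, which gives $N^{O(1)}$ quadratics. Minimizing over $(s,t)$ gives the same bounds for $\Psi$.

The *label* of $(y_v,z)$ is the sign vector of the test polynomials at $v$ and their derivatives in $y_v$. For fixed $z$, the values of $y_v$ with a given label form an interval, because a quadratic is monotone where its derivative has constant sign.

Put $B_1=(1+nN)B$. Apply the sign partition, with $(s,t)$ as the varying coordinates, to the following polynomials for all $u\ne v$:

- those defining the labels of $(s,z)$ at $u$ and of $(t,z)$ at $v$;
- all $Q(s,t,z)-Q'(z)-B_1$, where $Q$ and $Q'$ belong to the lists for $\Psi_{uv}$ and $\Psi$.

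The number of parts satisfies the asserted bound. It remains to show that the partition is $(B,O(N^4)B)$-stable.

Let $z$ and $z'$ lie in one part, and let $i$ have excess at most $B$ at $z$. Let $y$ minimize $E_i(\cdot,z)$. Then each $i_v$ has excess at most $B$ at $(y_v,z)$, and $\Phi(y,z)\le\Psi(z)+B_1$. Let $J_v$ be the interval of values whose label at $z'$ equals the label of $(y_v,z)$.

For $u\ne v$ we have $\Psi_{uv}(y_u,y_v,z)\le\Psi(z)+B_1$. The sign vector at $(y_u,y_v,z)$ is also attained at $z'$. Hence there is a vector $y^{uv}$ with
$$y^{uv}_u\in J_u,\qquad y^{uv}_v\in J_v,\qquad\Phi(y^{uv},z')\le\Psi(z')+B_1.$$

We combine these vectors by the lattice interpolation associated with Baker and Pixley (1975):
$$y'=\bigvee_u\ \bigwedge_{v\ne u}y^{uv}.$$
At a coordinate $w$, the inner minimum for $u=w$ lies in $J_w$. Every other inner minimum is at most $y^{uw}_w\in J_w$. Thus $y'_w\in J_w$ for all $w$.

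The function $\Phi(\cdot,z')-\Psi(z')$ is nonnegative, so (2) shows that it is subadditive under both $\vee$ and $\wedge$. Therefore $\Phi(y',z')\le\Psi(z')+n^2B_1$. By Lemma 3(b), each $i_v$ has excess $O(N)B$ at $(y'_v,z')$. It follows that $E_i(y',z')$ exceeds the composite envelope at $z'$ by at most
$$nNB+n^2B_1+O(nN)B=O(N^4)B.\qquad∎$$

## 5. GRAPHS WITHOUT LONG SWITCHING CHAINS

For the induction we enlarge the class of models. A *system* is a model on a triangulated marked graph whose quadratics have real coefficients and may involve an additional parameter $z\in\mathbb R^d$. Families of vertex sets are then also functions of $z$.

Some discrete vertices may be designated as *plugs*. Plugs are pairwise nonadjacent, and each has a complete boundary. In an *$N$-system*, with $N\ge3$, there are at most $N$ vertices, the family of each plug has spread at most $N$, and every other discrete vertex has at most $N$ states. The *order* is the largest number of vertices other than plugs in a complete set.

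A plug records a part of the graph that has already been treated. Suppose that $X$ has a complete boundary containing no plug. We may replace $X$ by one plug whose states are the cells of $X$ and whose term is the family of $X$. This leaves the family of the whole system unchanged. If $X$ is connected and contains a discrete vertex, the new graph is a triangulated minor of the old one. If $X$ has no discrete vertex, we simply minimize it out, which leaves a term on $\partial X$.

*Proposition 2.* Fix $w$, $d$, and $m$. In an $N$-system of order at most $w$ with no $\mathcal T_m$ minor, the family of the whole vertex set has spread quasi-polynomial in $N$.

The proof occupies the rest of this section. We call a family *small* if its spread is quasi-polynomial in $N$, uniformly for fixed $w,d,m$. We use induction on $w$, for all $d$. For $w=0$ the system consists of isolated plugs, and Lemma 4(a) applies. Assume the result for order $w-1$.

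### 5.1 A Single Block

Suppose that the graph is coherent, and that deleting some *pendant* plugs, each with a single neighbor that is continuous, leaves a graph $H$ without a cut vertex. Let $\rho$ be a continuous vertex. We show that the family of all vertices other than $\rho$ is small. Convexity in $y_\rho$ will not be used.

We use the distance layering of a triangulated graph (see Kündgen and Pelsmajer 2008). A *branch* at level $k\ge1$ is a component $X$ of the subgraph induced by the vertices at distance at least $k$ from $\rho$. Its *top* consists of its vertices at distance exactly $k$, and its *children* are the branches at level $k+1$ inside it. Branches are nested or disjoint, and $X'\subsetneq X$ implies $\partial X'\subseteq X\setminus X'$. We need three further facts.

1. The set $\partial X$ is complete and contains a continuous vertex. It is either $\{\rho\}$ or a minimal separator between $X$ and $\rho$.
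2. It contains no plug, because for $k\ge2$ each of its vertices has neighbors at distances $k-2$ and $k$.
3. Every complete subset of the top has a common neighbor in $\partial X$. Indeed, the neighborhoods in $\partial X$ of two adjacent top vertices are nonempty and nested, since otherwise there would be a chordless cycle of length 4.

If $X$ contains a discrete vertex, its *core* is the smallest branch containing all its discrete vertices. A branch equal to its core is *tight*. The family of $X$ arises from that of its core by adding a common quadratic and minimizing. By Lemma 4(c), this increases the spread by at most 1.

We claim that there is no sequence $X_1\supsetneq\cdots\supsetneq X_{4m}$ of tight branches. Suppose there is. For $j=1,5,\ldots,4m-3$, let $H_j$ be the subgraph of $H$ induced by its vertices in
$$(X_j\cup\partial X_j)\setminus X_{j+3}.$$
These subgraphs are disjoint. By Section 2.2, they are coherent and have no cut vertex.

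Join consecutive ones by a shortest continuous path from $\partial X_{j+3}$ to $\partial X_{j+4}$. Its interior lies in $X_{j+3}\setminus(X_{j+4}\cup\partial X_{j+4})$. The ends of these paths specify continuous vertices $u_j\in\partial X_j$ and $v_j\in\partial X_{j+3}$. The first $u_j$ and the last $v_j$ are chosen arbitrarily among the continuous vertices of their boundaries.

If $H_j$ has a discrete vertex, Lemma 1 gives a link from $u_j$ to $v_j$ through it. Otherwise, tightness of $X_{j+1}$ gives a pendant plug in $X_{j+1}\setminus X_{j+2}$. Its neighbor $x$ lies in $X_j\setminus X_{j+2}$, so it differs from $u_j$ and $v_j$. Take a link through $x$ and add the plug to $D$. The $m$ links give a $\mathcal T_m$ minor, which proves the claim.

Now use induction on the length of the longest nested sequence of tight branches inside a tight branch $X$. Each child containing a discrete vertex has a small family, by comparison with its core. Replace these children by plugs, and minimize out the other children. Fix the discrete variables of $\partial X$, and add its continuous variables to $z$.

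What remains is a system on the top of $X$ and the new plugs, with at most $d+w$ parameters and no $\mathcal T_m$ minor. By facts 2 and 3, its order is at most $w-1$. The family of $X$ is therefore small. This induction has fewer than $4m$ stages, so the bound stays quasi-polynomial. Applying Lemma 4(a) to the branches at level 1 completes this case.

### 5.2 Coherent Graphs

A coherent graph without continuous vertices is complete and has at most one plug, so Lemma 4(b) applies. Otherwise choose a continuous root $\rho$. All cut vertices are continuous. Let $G_u$ be the set of vertices separated from $\rho$ by $u$, with $G_\rho$ the set of all vertices other than $\rho$.

A *block* is a maximal connected subgraph with no cut vertex of its own. Its *entrance* is its vertex nearest to $\rho$. Any other vertex $v$ of the block is an *exit* if $G_v$ contains a discrete vertex. A purely continuous block is *idle* if it has no exit and *plain* if it has exactly one. All other blocks are *costly*.

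A sequence of blocks leading away from $\rho$ contains at most $m$ costly blocks. Suppose that it contains $m+1$. Each of the first $m$ is traversed from its entrance $u$ to an exit $v$. If the block has a discrete vertex, take a link from $u$ to $v$ through that vertex. If not, take a link through a second exit $x$, and extend $D$ into $G_x$ until it contains a discrete vertex. Continuous paths in the intervening blocks join these links into a $\mathcal T_m$ minor.

We show that the family of $G_u$ is small, by induction on the largest number of costly blocks in a sequence starting at $u$. Starting from $u$, follow plain blocks as far as possible. Their entrances and exits, together with $u$, form a tree.

Minimize over the other vertices of each plain block and the purely continuous sets behind them. The result is an edge term $\kappa_{vv'}y_vy_{v'}$, together with quadratics in $(y_v,z)$ and $(y_{v'},z)$. Idle blocks, with everything behind them, are minimized out in the same way.

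Consider a costly block entered at a vertex of this tree. For each of its exits $v$, the family of $G_v$ is small by induction. Replace $G_v$ by a pendant plug. The resulting graph is a minor, since some component of $G_v$ contains a discrete vertex. After the purely continuous sets behind the other vertices are minimized out, Section 5.1 shows that the block contributes a small family at its entrance.

Sum the families at each vertex of the tree by Lemma 4(a). Apply Proposition 1 to the tree without $u$, with $y_u$ as an additional parameter, and add the family at $u$. This shows that the family of $G_u$ is small. The induction has at most $m+1$ stages. Taking $u=\rho$ and minimizing over $y_\rho$ settles the coherent case.

Let $\Lambda_0$ be the resulting quasi-polynomial bound for coherent $N$-systems of order at most $w$.

### 5.3 Discrete Separators

For a general system, cut a junction tree of its cliques at every separator contained in $\Delta$, including empty ones. The resulting *pieces* are coherent and are arranged in a tree. Each continuous vertex and each plug belongs to just one piece. Assign each term to a piece containing it.

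Divide this tree recursively. In each subtree, or *cluster*, remove a central piece that leaves components of at most half the size. These components are the children of the cluster. The recursion has at most $1+\log_2N$ levels, and each cluster has at most $\log_2N$ separators leading out of it.

An *instance* is a cluster together with fixed states on those separators. It has a family in $z$, formed from the terms assigned to its pieces. The number $M$ of instances is at most $N^{1+w\log_2N}$.

Fix $B$. We construct successive refinements of a partition of $\mathbb R^d$, the $h$th being $(B,B_h)$-stable for all instances of height at most $h$. Start with the trivial partition and $B_0=B$, single pieces having height 1.

Take one part of the $h$th partition. For each instance of height at most $h$, choose a member of its family that is optimal at some point of the part. Its excess is at most $B_h$ throughout the part.

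In an instance of height $h+1$, replace every child by the table of these chosen quadratics, indexed by the states on the separator joining it to the central piece. This gives a coherent $N$-system, whose family $(\hat q_j)$ is indexed by cells $j$ of the central piece. Let $q_j^{\min}$ be the minimum of the original family over cells extending $j$. Throughout the part,
$$q_j^{\min}\le\hat q_j\le q_j^{\min}+NB_h.\tag{3}$$
Apply Lemma 3 to all these reduced families, at threshold $B+NB_h$. It splits the part into $(M\Lambda_0)^{O(1)}$ new parts.

Let $z$ and $z'$ lie in one new part, and let a cell $i$ extending $j$ have excess at most $B$ at $z$. Its restriction to each child has excess at most $B$ at $z$, and hence at most $B_h$ at $z'$. By (3), $j$ has reduced excess at most $B+NB_h$ at $z$, and hence $O(\Lambda_0)(B+NB_h)$ at $z'$. Using (3) again, the excess of $i$ at $z'$ is at most
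$$B_{h+1}=O(\Lambda_0)(B+NB_h)+2NB_h.$$

After $1+\log_2N$ rounds, both the number of parts and $B_h/B$ are quasi-polynomial in $N$. This proves Proposition 2. ∎

## 6. PROPAGATION

The partitions above are used only in the analysis. The algorithm is variable elimination, with each message shortened after it is formed.

### 6.1 Messages

Suppose that all cliques have at most $w$ vertices, with $w$ fixed. For a set $X$ and a cell of $\partial X$, summing and integrating the potentials involving $X$ gives the *message*
$$\phi_X(z)=\sum_i\omega_i\exp\{-q_i(z)\}.\tag{4}$$
Here $z$ denotes the continuous variables of $\partial X$, and $(q_i)$ is the family of $X$. The weight is $\omega_i=\det\{K_X(i)/2\pi\}^{-1/2}$, where $K_X(i)$ is the Hessian in the continuous variables of $X$.

Follow a perfect elimination ordering. At vertex $v$, multiply, two at a time, the messages whose boundary contains $v$. Then multiply by the unused potentials involving $v$, and sum or integrate over its variable. All boundaries lie in the complete set formed by $v$ and its later neighbors. After $O(n)$ operations, the product of the remaining messages is $Z$.

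We store an approximation to (4) as a sublist of the exact quadratics $q_i$, with new nonnegative weights. All the operations preserve this form, and the coefficients of the $q_i$ always have length $L^{O(1)}$.

Let $\Lambda\ge2$ bound the spreads of all the exact families that occur. If the graph has no $\mathcal T_m$ minor, Proposition 2, applied to the subgraph induced by $X$ with $N=L$ and no plugs, gives a quasi-polynomial $\Lambda$.

For a forest we can take $\Lambda=L^{O(1)}$. Here $\partial X$ has at most one vertex $v$, and the family consists of constants unless $v$ is continuous. In that case, consider the vertices of $X$ joined to $v$ by continuous paths. Each discrete neighbor in $X$ of one of these vertices, or of $v$, contributes a family in one variable together with the subtree behind it. For each state of that neighbor, the members of this family differ only by constants. Its spread is thus $O(L)$ by Lemma 4(b). Lemma 4(a) and the rooted case of Proposition 1 now give the assertion.

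### 6.2 Shortening a Message

*Lemma 6.* Let a family have spread at most $\Lambda$, and let $B\ge1$. There is a linear space of functions, of dimension at most $r=(\Lambda B)^{O(1)}$, that contains a uniform approximation to every $\exp(-\eta_i)$ with error at most $e^{-B}$.

*Proof.* Take a $(B,B')$-stable partition from Lemma 3, with $B'=O(\Lambda)B\ge B$. On a part where $\eta_i>B$ throughout, use 0. On any other part, $0\le\eta_i\le B'$ throughout. There the Taylor polynomial of $\exp(-\eta_i)$ of degree $\lceil e^2B'\rceil$ has error at most $e^{-B}$.

On each part these approximations are polynomials of degree $O(B')$ in the $d+1$ quantities $z$ and $\mu(z)$. They therefore lie in a space of dimension $(\Lambda B)^{O(1)}$. ∎

We remove components by the elimination step of Carathéodory's theorem, as in the construction of positive quadrature rules (Davis 1967).

Choose $P=L^{O(1)}$, with $P\ge1$, so that every exact weight is at least $e^{-P}$ and every stored list has total weight at most $e^P$. The second condition can be met independently of $B$. Products multiply total weights, a summation adds at most $L$ of them, and an integration multiplies each weight by at most $\exp(L^{O(1)})$. Shortening and rounding will add at most 1 to the total per operation.

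Suppose that a stored message is within a factor of 2 of $\phi_X$ everywhere. Let $\hat\mu$ be the envelope of its list before shortening. Since $\phi_X\ge e^{-P-\mu}$, we have
$$\mu\le\hat\mu\le\mu+3P.$$
By Lemma 6, the functions $f_j=\exp(\hat\mu-q_j)$ are uniformly within $e^{3P-B}$ of a space of dimension at most $r$.

Take any $r+2$ members with positive weights. Their approximants satisfy a nontrivial linear relation whose coefficients sum to 0. After scaling, we obtain a vector $c$ with all $|c_j|\le1$, some $c_{j_0}=1$, and
$$\Theta(c):=\Big|\sum_jc_j\Big|+\sup_z\Big|\sum_jc_jf_j(z)\Big|\le\varepsilon:=(r+2)e^{3P-B}.$$

A rational vector satisfying the same constraints, with $\Theta(c)\le2\varepsilon$, can be found in time polynomial in $L$, $B$, and the length of the list. We first explain how to evaluate $\Theta$ to $p$ bits. Take $p'=p+O(\log r)$, and divide the space according to the signs of all $q_j-q_k$ and $q_j-q_k-p'$. On each part, $\hat\mu$ is one known quadratic, and each $f_j$ can be replaced by 0 or by a Taylor polynomial of degree $O(p')$. Bisection then finds the supremum. This uses the fact that, in a fixed number of real variables, sign conditions can be listed and polynomial inequalities decided in time polynomial in their number, degree, and bit length (Collins 1975).

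The function $\Theta$ is convex and $O(r)$-Lipschitz. A convex function that can be evaluated to any precision can be minimized over a cube to any prescribed accuracy in oracle-polynomial time (Grötschel, Lovász, and Schrijver 1988, thm. 4.3.13). We do this for each choice of $j_0$.

Now replace the stored weights by
$$\omega_j-tc_j,\qquad t=\min\{\omega_j/c_j:c_j>0\}\le e^P.$$
They remain nonnegative, and at least one vanishes. The total weight changes by at most $2\varepsilon e^P$. The message changes by at most
$$2\varepsilon e^{P-\hat\mu(z)}\le2\varepsilon e^{2P}\phi_X(z).\tag{5}$$
Repeat until at most $r+1$ members remain.

Whenever a weight is changed, here or in an elimination step, round it down with error at most $e^{-B}$. Each rounding changes the message by at most $e^{P-B}\phi_X(z)$.

### 6.3 The Main Result

**Theorem 1.** Consider models satisfying the assumptions of Section 1.

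(a) If the graph is a forest, inference to $b$ bits can be performed in deterministic time $(L+b)^{O(1)}$.

(b) For every $m$ there is a constant $c$ with the following property. If the graph is triangulated and has neither $\mathcal K_m$ nor $\mathcal T_m$ as a minor, inference to $b\ge1$ bits can be performed in deterministic time $b^c\exp\{(\log L)^c\}$.

*Proof.* By Section 1 it suffices to compute $\log Z$. First suppose that the cliques have bounded size, and run the scheme just described.

Measure the error of a message by the supremum of the absolute logarithm of its ratio to the exact message. These errors add under multiplication and do not increase under summation or integration. Before shortening, a list has at most $L(r+1)^2$ members, and there are $L^{O(1)}$ lists. By (5), the accumulated error is at most
$$L^{O(1)}r^3e^{5P-B},$$
provided that this quantity is small.

Since $r=(\Lambda B)^{O(1)}$, a choice $B=O(P+b+\log\Lambda)$ makes it smaller than $2^{-b-2}$. The same choice maintains, inductively, the factor of 2 and the bound on total weights assumed in Section 6.2. The logarithm of the final sum is evaluated after factoring out its smallest exponent $q_j$. The total time is $\{\Lambda(L+b)\}^{O(1)}$. The bounds on $\Lambda$ in Section 6.1 give (a), and they give (b) for bounded cliques.

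For the rest of (b), apply Lemma 2 and integrate out each component of $A$ directly. Each produces a term on a complete set of fewer than $m$ vertices. Its coefficients are rational, apart from logarithms in the constant, which we round with total error at most $2^{-b-2}$. The new Hessians are positive definite Schur complements. The new input has length $(L+b)^{O(1)}$, and its graph still has no $\mathcal T_m$ minor. The bound $\Lambda$ depends only on the numbers of vertices and states, so it does not increase. The case of bounded cliques now applies. ∎

## 7. HARD GRAPHS

Part (a) of the next theorem is standard, and part (b) is essentially due to Lerner and Parr (2001). We include them because one argument covers all three cases.

**Theorem 2.** Computing a marginal probability with error at most $1/3$ is NP-hard, even with binary discrete variables and a Hessian that is the same in all cells, on each of the following classes:

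(a) the graphs $\mathcal K_m$;

(b) the graphs $\mathcal T_m$;

(c) marked graphs of treewidth at most 6 in which no two continuous vertices are adjacent.

*Proof.* Take a subset sum problem with positive integers $s_1,\ldots,s_{m-1}$ and target $t>0$, and put $s_m=t$. Suppose that we have an energy $E\ge0$ with constant Hessian and $\nu$ binary variables, among them $i_1,\ldots,i_m$. Suppose also that its minimum for given $i_1,\ldots,i_m$ is 0 when $\sum s_ri_r=t$ and at least $\lambda>0$ otherwise.

Use the energy $4\nu E/\lambda+2\nu i_m$. The probability of a cell is proportional to the exponential of minus its minimum energy. If the problem is solvable, some cell with $i_m=0$ has weight 1, and the cells with $i_m=1$ have total weight at most $2^\nu e^{-2\nu}$. If it is not, the cells with $i_m=0$ have total weight at most $2^\nu e^{-4\nu}$, and some cell with $i_m=1$ has weight $e^{-2\nu}$. Thus $\Pr(i_m=1)$ is within $(2/e^2)^\nu<0.08$ of 0 or of 1, according to the answer.

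For (a), take $E=(\sum s_ri_r-t)^2$ and $\lambda=1$. For (b), take $\lambda=1/(m+2)$ and
$$E=y_0^2+\sum_r(y_r-y_{r-1}-s_ri_r)^2+(y_m-t)^2.$$

For (c), say that a gadget *realizes* a function of its terminals if that function is the minimum of its energy over its other variables. For $k$ a power of 2 and $\alpha$ a positive integer, we construct two gadgets recursively. A *$k$-bit squarer* has the bits of an integer $0\le a<2^k$ as terminals and realizes $a^2$. An *adder* $\mathcal A(k,\alpha)$ has continuous terminals $u,u',u''$ and realizes
$$\min_{0\le a,a'<2^k}\{(u-\alpha a-a')^2+(u'-a)^2+(u''-a')^2\},\tag{6}$$
where $a$ and $a'$ are integers.

To build the adder, introduce the bits of $a$ and $a'$ and one further continuous variable $\tau$. Expand (6), using
$$(\alpha a+a')^2=2\alpha^2a^2+2a'^2+\min_\tau\{\tau^2-2\tau(\alpha a-a')\}.$$
We obtain squares of single continuous variables, products of a continuous variable and a bit, and positive multiples of $a^2$ and $a'^2$. The last two are realized by $k$-bit squarers.

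To build the squarer, take a complete binary tree with one leaf for each bit and a continuous variable at each node. Tie each leaf variable to its bit by their squared difference. At an internal node whose children each cover $\ell$ bits, place $\mathcal A(\ell,2^\ell)$ on the node and its two children, with $u'$ at the more significant child. Multiply all these energies by $M=2\cdot4^k$, and add $Mu^2/(M-1)$ for the root variable $u$.

By (6), each variable other than the root is compared with two integers. If these differ anywhere, the energy is at least $M/2>a^2$. If they always agree, the root is compared with $a$, and the minimum is
$$\min_u\Big\{M(u-a)^2+\frac{M}{M-1}u^2\Big\}=a^2.$$
Both gadgets are therefore correct.

The number $A(k)$ of vertices in an adder satisfies
$$A(k)\le O(k)+2\sum_{j=1}^{\log_2k}2^{j-1}A(k/2^j),$$
so $A(k)=O(k^3)$. The coefficients have length polynomial in $k$ and $\log\alpha$. No two continuous vertices are adjacent, and the Hessian is constant, diagonal, and positive.

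Each adder has a tree decomposition of width at most 6 with its terminals in one bag. For its two squarers, use the triples of terminals of the smaller adders, and the pairs of a leaf and its bit, as bags. Add $u,u',u'',\tau$ to all these bags and join the two trees. Then attach the decompositions of the smaller adders at their triples.

Finally, choose $k$ of polynomial size with $2^k>\sum s_r$. Let $E$ be
$$y_0^2+(y_m-t)^2+\sum_r(x_r-s_ri_r)^2$$
plus a copy of $\mathcal A(k,1)$ on $(y_r,y_{r-1},x_r)$ for each $r$. The treewidth is at most 6. Each of the displayed continuous variables is compared with two integers, and all comparisons can agree exactly when $\sum s_ri_r=t$. We may therefore take $\lambda=1/2$. ∎

**Corollary 1.** Let a class of marked graphs be closed under minors, and consider the models of Section 1 on its triangulated members. If the class omits some $\mathcal K_m$ and some $\mathcal T_m$, inference to $b$ bits takes quasi-polynomial time. Otherwise it is NP-hard to compute a marginal probability with error at most $1/3$.

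This follows from Theorem 1(b) and Theorem 2(a, b). The class in Theorem 2(c) is closed under minors and omits both $\mathcal T_1$ and $\mathcal K_8$. Hence the word "triangulated" cannot be removed, unless every problem in NP has a quasi-polynomial algorithm.

## 8. FURTHER TOPICS

The exponents in Theorem 1 are large, and we make no claim that the scheme is practical as it stands. When a junction tree with a strong root has manageable tables, the classical method is preferable and gives closed expressions. Our scheme gives any prescribed number of bits. The results also depend on the continuous variables being scalar, since Section 4 uses the order of the real line.

The bound in Proposition 2 cannot be made polynomial. A discrete path with $N$ states per vertex, together with a scalar parameter, encodes a parametric shortest path problem, whose envelope can have $N^{\Omega(\log N)}$ distinct pieces (Carstensen 1983). The spread is at least the number of distinct pieces, as one sees by choosing an interior point of each and letting $B$ tend to 0 in Definition 2. This does not rule out a polynomial algorithm of a different kind for Theorem 1(b), and we leave that question open.

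We also leave open the classification for graphs that are not triangulated. Theorem 2(c) shows that it must involve obstructions beyond $\mathcal K_m$ and $\mathcal T_m$.
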